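# Planning with Unbounded Transition Densities: Restoring the Capped Mass and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized dynamic programming shares one set of sampled states among many Bellman backups, which keeps its cost polynomial in the horizon. Its guarantees require a sampling distribution that overlaps every transition law, and they fail when transition densities have spikes. We show that finite Shannon capacity of the transition kernel is enough. The planner needs a simulator and the transition density, but no smoothness, density bound or reference distribution. It caps the total importance mass of each group of shared samples and recovers the removed mass by recursive simulation. With capacity $C$, $A$ actions and horizon $H$, it computes optimal action values to accuracy $\varepsilon$ at cost $\exp(O(C\sqrt{A\log A}/\kappa))\,H(H^2/\varepsilon)^{2+\kappa}$, up to logarithmic factors, for any $\kappa\in(0,1]$. The optimal accuracy exponent is therefore $2$, and a lower bound shows that the exponential dependence on $C\sqrt A$ is necessary up to logarithms in the exponent. Both oracles are needed: without the simulator the cost is exponential in $1/\varepsilon$, and without the density it is exponential in $H$.

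## 1 Introduction

Planning in a Markov decision process (MDP) with a large state space requires nested expectations to be approximated. Tree methods draw new successors at every state they visit. They need no regularity, but their cost is exponential in the horizon, or has an accuracy exponent that grows with it (Kearns et al., 2002; Beck et al., 2025).

**Mesh methods** draw one set of states and reuse it through importance weights. Rust (1997a) obtained cost of order $\varepsilon^{-4}$ for Lipschitz densities on a cube. Belomestny et al. (2025) obtained $H^9\varepsilon^{-4}$ for Lipschitz densities that are bounded above and below.

The weakness of reuse is *poor overlap*. Rust (1997b) observed that his method can break down when the density has spikes. Kristensen et al. (2021) reported rapidly growing variance, and Bray (2022) showed that Rust's conditions force almost all state variables to behave like independent uniform noise. This leaves the following question.

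*Can one plan at nearly the Monte Carlo rate, with cost polynomial in the horizon, when the transition densities are unbounded and no suitable mesh distribution is known?*

We show that one can, using an idea from asynchronous language-model training. He et al. (2026) cap the total importance mass of a group of stale samples. The capped estimator has the second-moment guarantee of fresh samples, and the mass it removes is controlled by a KL divergence. In planning, the removed mass can be simulated, so it need only be smaller than a constant. Our contributions are these.

- **Retained and removed mass.** We split each transition law into the part retained by the group cap and a remainder that can be sampled exactly. The size of the remainder also tells the planner when its mesh distribution must grow.
- **The cap-and-restore planner.** We combine a shared mesh for the retained part with a multilevel recursion for the remainder. For fixed capacity and number of actions, the cost is $(H^5/\varepsilon^2)^{1+o(1)}$.
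- **Lower bounds.** The accuracy exponent is optimal, and the dependence on capacity and actions is optimal up to logarithms in the exponent. Neither oracle alone gives a polynomial bound.

**Related Work.** The closest guarantees are those of Rust (1997a) and Belomestny et al. (2025), which need strong overlap, and of Beck et al. (2025), whose exponent deteriorates as the discount approaches one. A recent preprint (arXiv:2612.32437) obtains exponent $2$ from a simulator alone. It assumes Lipschitz structure and a common modulus of continuity in total variation, whereas we put no metric on the states. We know of no earlier polynomial guarantee under a KL bound alone. Appendix A credits the techniques we use.

## 2 Preliminaries

### 2.1 Planning

The state space $\mathcal X$ is a measurable space with a $\sigma$-finite measure $\lambda$. There are $A\ge2$ actions, and $z=(x,a)$ denotes a state–action pair. The reward is $r(z)\in[0,1]$. The next state has law $P_z$ with density $p_z(y)$ with respect to $\lambda$. All functions are jointly measurable, $\nu f$ means $\int f\,d\nu$, and $\log$ is the natural logarithm.

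For $\gamma\in(0,1]$, let
$$V_0^\star=0,\qquad Q_h^\star(z)=r(z)+\gamma P_zV^\star_{h-1},\qquad V_h^\star(x)=\max_aQ_h^\star(x,a).$$
Given $x_0$ and $H$, an output $\widehat Q$ is *$\varepsilon$-accurate* if $\max_a|\widehat Q(a)-Q_H^\star(x_0,a)|\le\varepsilon$. Discounted infinite-horizon problems reduce to this one by truncation.

**Assumption 1 (Access).** At unit cost, the planner can evaluate $r(z)$, sample from $P_z$, and evaluate $p_z(y)$. Arithmetic operations and random numbers also have unit cost.

### 2.2 Capacity and the Envelope Number

**Assumption 2 (Finite capacity).** For some $C\ge1$ there is a probability measure $\mu_\star$, unknown to the planner, with $\mathrm{KL}(P_z\|\mu_\star)\le C$ for all $z$.

This says that the channel from $z$ to the next state has Shannon capacity at most $C$.

The assumption permits severe spikes. Let $g$ be any measurable map from pairs onto $[0,1)$. Let $P_z$ be uniform on the dyadic interval of length $2^{-l}$ containing $g(z)$, where $l\ge1$ is drawn with probability $\pi_l\propto l^{-3}$. Convexity of KL gives capacity at most $\sum_l\pi_l\,l\log2<1$. However, every probability measure $\mu$ gives mass at most $2^{-l}$ to some interval of level $l$. Hence $\sup_z\int(dP_z/d\mu)^\alpha d\mu\ge\sup_l\pi_l^\alpha2^{l(\alpha-1)}=\infty$ for every $\alpha>1$.

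Our analysis uses capacity only through the following quantity.

**Definition 1 (Envelope number).** For $u\in(0,1]$, let $\mathcal E(u)$ be the greatest length of a sequence $z_1,z_2,\dots$ such that
$$\int\Big(p_{z_i}-\max_{l<i}p_{z_l}\Big)_+d\lambda\ge u\quad\text{for every }i,$$
where an empty maximum is zero.

**Lemma 1.**

1. Under Assumption 2, $\mathcal E(u)\le(2/u)e^{2C/u}$.
2. If $\int(dP_z/d\mu_\star)^\alpha d\mu_\star\le M^{\alpha-1}$ for all $z$, for some probability measure $\mu_\star$ and some $\alpha>1$, then $\mathcal E(u)\le M(2/u)^{\alpha/(\alpha-1)}$.
3. If the densities $p_z$ span a space of dimension $d$, then $\mathcal E(u)\le d/u$.

## 3 Retained and Removed Mass and the Cap-and-Restore Planner

A *dictionary* is a list of pairs $z_1,\dots,z_m$. Let $\mu$ be the mixture with density $\bar p=\frac1m\sum_lp_{z_l}$, and put $\rho_z=p_z/\bar p$ on $\{\bar p>0\}$. A *group* consists of $G$ independent draws $y_1,\dots,y_G$ from $\mu$.

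**Definition 2 (Capped weights).** The weights of a group at $z$ are
$$w_i^z=\frac{\rho_z(y_i)}{\max\{G,\ \sum_{l=1}^G\rho_z(y_l)\}}.$$
The *retained measure* is given by $K_zf=\mathbb E\sum_iw_i^zf(y_i)$. The *removed mass* is $R_z=1-K_z1$.

These are the weights of He et al. (2026) with the cap set to one. The next proposition adapts their second-moment argument and relates the removed mass to Definition 1.

**Proposition 1.** We have $K_z\le P_z$ and $K_z\le G\mu$. Suppose that, given the group, $D_i$ has mean $d(y_i)$ and second moment $g(y_i)$. Then
$$\mathbb E\sum_iw_i^zD_i=K_zd,\qquad \mathbb E\Big(\sum_iw_i^zD_i\Big)^2\le K_zg.\tag{1}$$
Moreover,
$$R_z\le\int\Big(p_z-\max_{l\le m}p_{z_l}\Big)_+d\lambda+\frac12\sqrt{\frac mG}.\tag{2}$$

We can therefore write $P_z=K_z+R_z\nu_z$ for a probability measure $\nu_z$, taking $\nu_z=P_z$ when $R_z=0$.

To sample the remainder, we plant a simulated state in a new group. A *trial at $z$* draws $Y\sim P_z$ and $y_2,\dots,y_G\sim\mu$. It succeeds with probability
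$$1-\frac{G}{\max\{G,\ \rho_z(Y)+\sum_{l\ge2}\rho_z(y_l)\}},$$
and it always succeeds if $\bar p(Y)=0$.

**Proposition 2.** A trial costs $O(mG)$ and succeeds with probability $R_z$. Given success, $Y\sim\nu_z$.

The **cap-and-restore planner** fixes a tolerance $\theta$ and performs three operations.

1. It estimates integrals against $K_z$ from stored groups, which all pairs share.
2. It estimates integrals against $R_z\nu_z$ by calling itself at the states produced by successful trials.
3. It tests whether $R_z\le\theta$ at each pair it meets. If the test fails, it adds $z$ to the dictionary and restarts.

Appendix B gives the full procedure. Lemma 1 and both propositions are proved in Appendix C.

## 4 Complexity Analysis

### 4.1 Guarantees for the Cap-and-Restore Planner

**Theorem 1 (Complexity of cap-and-restore).** Let Assumption 1 hold, and let $\varepsilon,\delta\in(0,1)$ and $\kappa\in(0,1]$. Take $\theta\asymp\kappa/\sqrt{A\log A}$ as in Appendix B, and suppose $m_\star=\mathcal E(\theta/4)$ is finite. With probability at least $1-\delta$, the planner returns an $\varepsilon$-accurate output at cost at most
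$$m_\star^4\;H\Big(\frac{H^2}{\varepsilon}\Big)^{2+\kappa}\mathrm{poly}\Big(A,\frac1\kappa,\log\frac{2m_\star H}{\varepsilon\delta}\Big).$$
The planner does not need to know $m_\star$.

**Corollary 1 (Finite capacity).** Let Assumptions 1 and 2 hold, and put $\Lambda=C\sqrt{A\log A}$. Up to factors polylogarithmic in $H/(\varepsilon\delta)$, the cost is at most
$$e^{O(\Lambda/\kappa)}\,H(H^2/\varepsilon)^{2+\kappa}.$$
Optimizing $\kappa$ gives
$$\exp\Big(O\big(\Lambda+\sqrt{\Lambda\log(H/\varepsilon)}\big)\Big)\,\frac{H^5}{\varepsilon^2}.$$

**Corollary 2 (Stronger overlap).** Under Assumption 1 and condition 2 of Lemma 1 with fixed $\alpha$, the cost is $\widetilde O(\mathrm{poly}(A)M^4H^5/\varepsilon^2)$. Under condition 3, the same holds with $d$ in place of $M$. The planner needs neither $\mu_\star$ nor a basis.

**Remark 1 (Time-dependent models and policies).** For a time-dependent model, append the stage to the state. The envelope number is subadditive over unions of families, since deleting terms from a sequence in Definition 1 preserves its defining property. A capacity bound at each stage thus still gives cost polynomial in $H$. Replanning and acting greedily at each step loses at most $H(2\varepsilon+\delta H)$ in expected return.

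### 4.2 Proof Outline and the Role of Removed Mass

Under a KL bound, the mass that a mesh of size $G$ misses can be of order $C/\log G$. If this mass is treated as bias, the mesh must be exponentially large in $1/\varepsilon$.

Our planner pays for it through recursion. If $R_z\le\theta$, estimating the remainder to accuracy $e$ requires successor values only to accuracy about $e/\theta$. At the Monte Carlo rate, these are cheaper by a factor $\theta^2$. Each call branches over $A$ actions, so the cost recursion contracts once $A\theta^2$ is small. This condition involves neither $H$ nor $\varepsilon$.

By (2), a pair that fails the test raises the dictionary's envelope by at least $\theta/4$. There are therefore fewer than $m_\star$ restarts.

Finally, the stored groups are inaccurate at some states, and maximization could steer towards them. Retained transitions rarely reach these states because $K_z\le G\mu$. Removed transitions reach them with geometrically decreasing weight. Errors consequently add over the stages instead of multiplying.

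### 4.3 Comparison with Lower Bounds

In this section $\gamma=1$. A planner *solves a class with $n$ queries* if, on every MDP in the class, with probability at least $0.9$ it is $\varepsilon$-accurate and makes at most $n$ oracle calls.

**Theorem 2 (The price of capacity).** Let $C\ge2$ and $D=\lfloor(C-2)\sqrt A/(2\log A)\rfloor$. Let $H\ge D+2$ and $\varepsilon\le A^{-(D+1)/2}/32$. Under Assumption 1, solving all MDPs of capacity at most $C$ requires
$$n\ge\frac{2^D}{96A\varepsilon^2}.$$

**Remark 2 (Tightness).** For fixed $A$, $C$ and $H$ as above, Corollary 1 and Theorem 2 give complexity $\varepsilon^{-2-o(1)}$. To compare prefactors, take $\kappa=1/\log_2A$, $H=D+2$ and the largest permitted $\varepsilon$. Theorem 2 forces the coefficient of $\varepsilon^{-2-\kappa}$ to be at least $2^{D/2}/O(A)$. Corollary 1 gives $\exp(O(C\sqrt A\log^{3/2}A))$.

**Theorem 3 (Both oracles are needed).**

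1. Suppose there is no simulator, but $\mu_\star$ is known. For $H=2$ and $\varepsilon\le1/3$, solving all MDPs of capacity at most $C$ requires $n\ge0.8\lfloor e^{(C-1)/(3\varepsilon)}\rfloor$.
2. Suppose there is no density oracle. For $A=2$, $H\ge2$ and $\varepsilon=1/3$, solving all MDPs of capacity at most $\log(2H)$ requires $n\ge2^{H-2}$.

Part 1 applies to every mesh method that only samples from a given reference distribution, whatever weights it uses. With both oracles, Corollary 1 gives cost polynomial in $1/\varepsilon$ on the first class and polynomial in $H$ on the second.

## 5 Conclusions and Limitations

Finite capacity suffices for planning at the Monte Carlo exponent with polynomial dependence on the horizon. The results are theoretical, and the constants are far too large for direct use. We do not claim that the powers $H^5$ and $m_\star^4$ are optimal, and we leave open whether the factor $\varepsilon^{-o(1)}$ can be made polylogarithmic under Assumption 2. Actions must be finite in number. Capacity can also grow linearly with the state dimension, and Theorem 2 shows that exponential cost is then unavoidable without further structure.

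## A Related Work

**Mesh and tree methods.** Mixtures of transition laws were used as mesh distributions by Broadie and Glasserman (2004). Belomestny et al. (2013) accelerate meshes for optimal stopping by a multilevel method under a margin condition. Belomestny et al. (2025) also treat continuous actions and, by truncation, unbounded domains. Lev-Yehudi and Indelman (2026) address the horizon dependence of sparse sampling, and arXiv:2612.24076 studies the cost of computing a discounted value at one state. The preprint arXiv:2612.32437 reports a phase transition with the same form as our condition on $A\theta^2$.

**Correcting clipped weights.** The group cap, its Cauchy–Schwarz bound, and the use of convexity to bound excess mass by KL come from He et al. (2026). Wang et al. (2017) correct individually truncated ratios with an on-policy term. Proposition 2 is a group version of that correction, based on the planting identity familiar from particle MCMC (Andrieu et al., 2010).

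**Other techniques.** Multilevel estimation is due to Heinrich (1998) and Giles (2008), and our recursion for the remainder follows the pattern of Beck et al. (2025). Restarting with a larger core set appears in Yin et al. (2022). The envelope number is related to coverability (Xie et al., 2023) and the eluder dimension (Russo and Van Roy, 2013). Theorem 3(2) adapts the combination lock of Krishnamurthy et al. (2016).

## B The Cap-and-Restore Algorithm

Set
$$q=\max\{2,\lceil\log_2A\rceil\},\qquad s=\big\lceil\log_2(136\sqrt{Aq}/\kappa)\big\rceil,\qquad\theta=2^{-s-4},\qquad b=q/\theta^2,$$
$$J=\lceil\log_2(8H^2/\varepsilon)\rceil,\qquad e_k=H2^{-k},$$
$$n_i=\big\lceil(576q/\kappa)\,2^{(2+\kappa/2)i}\big\rceil\ \ (i\ge0),\qquad N_i=\lceil144J^24^i\rceil\ \ (i\in\mathbb Z).$$
For a dictionary of size $m$, let $G=4m/\theta^2$. Let $L$ and $S$ be the least odd integers with
$$L\ge8\log(AJ^2)+8q\log(2^{J+5}GH),\qquad S\ge8\log(4m^2/\delta).$$

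Every call below uses new randomness, apart from the stored tables. Write
$$\mathrm{Val}(h,k,x)=\max_a\mathrm{Eval}(h,k,x)_a,\qquad \mathrm{Diff}(h,j,y)=\mathrm{Val}(h,j,y)-\mathrm{Val}(h,j-1,y).$$

**Eval$(h,k,x)$.** If $h=0$ or $k=0$, return the zero vector. Otherwise do the following for each $z=(x,a)$.

1. *Test.* If this is the $t$-th test since the planner began, perform $\lceil8\theta^{-2}\log(8t^2/\delta)\rceil$ trials at $z$. If the success frequency exceeds $3\theta/4$, append $z$ to the dictionary and restart Main.
2. *Retained part.* For $j=1,\dots,J$, average $\sum_iw_i^zD_i$ over the first $N_{k-j}$ groups in each row of table $(h,j)$. Let $M_j$ be the median of the $L$ row averages.
3. *Removed part.* For $1\le j\le k-s$, let $X_j$ be the mean of $n_{k-s-j}$ independent *restoring draws*. A restoring draw performs $b$ trials at $z$. If none succeeds, it returns $0$. If $T\ge1$ succeed and $Y$ is the first successful state, it returns $(T/b)\,\mathrm{Diff}(h-1,j,Y)$.
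4. Set coordinate $a$ to $r(z)+\gamma\sum_jM_j+\gamma\sum_jX_j$, clipped to $[0,h]$.

**Run.** For $h=1,\dots,H$ in order, and for each $j=1,\dots,J$, build table $(h,j)$. It has $L$ rows, each with $N_{J-j}$ independent groups. At every point $y_i$ of every group, store $\bar p(y_i)$ and $D_i=\mathrm{Diff}(h-1,j,y_i)$. Then return $\mathrm{Eval}(H,J,x_0)$.

**Main.** Perform $S$ independent runs and return their coordinatewise median. The dictionary initially contains one arbitrary pair. A restart keeps only the dictionary and the test counter.

## C Technical Preliminaries

We use four facts.

- **(F1)** For independent centered variables and $q\ge2$, $\|\sum_i\xi_i\|_q^2\le(q-1)\sum_i\|\xi_i\|_q^2$ (Rio, 2009).
- **(F2)** For $A$ variables, $\|\max_a|\xi_a|\|_q\le A^{1/q}\max_a\|\xi_a\|_q\le2\max_a\|\xi_a\|_q$.
- **(F3)** If $L$ independent events each have probability at least $3/4$, a strict majority occurs with probability at least $1-e^{-L/8}$. This follows from Hoeffding's inequality.
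- **(F4)** For $\kappa\in(0,1]$, $\sum_{i\ge0}2^{-\kappa i/2}\le4/\kappa$.

**Proof of Lemma 1.** Take a sequence of length $m$ as in Definition 1. Its increments telescope, so
$$mu\le I:=\int\max_{i\le m}p_{z_i}\,d\lambda.$$
The value of $I$ does not depend on the dominating measure. With $\varrho_i=dP_{z_i}/d\mu_\star$ and any $t>0$,
$$I\le t+\sum_{i\le m}\mu_\star(\varrho_i-t)_+.$$
If every summand is at most $u/2$, then $m\le2t/u$.

For part 1, let $\varphi(v)=v\log v-v+1\ge0$. Its tangent at $t>1$ gives $(v-t)_+\log t\le\varphi(v)$. Since $\mu_\star\varphi(\varrho_i)\le C$, we may take $t=e^{2C/u}$.

For part 2, use $(v-t)_+\le v^\alpha/t^{\alpha-1}$ and take $t=M(2/u)^{1/(\alpha-1)}$.

For part 3, choose among the $p_{z_i}$ a basis of their span with maximal absolute determinant. By Cramer's rule, every $p_{z_i}$ has coefficients in $[-1,1]$ in this basis. It is therefore at most the sum of the basis densities, and $I\le d$. ∎

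**Proof of Propositions 1 and 2.** Put
$$\eta(y)=\mathbb E\frac{G}{\max\{G,\rho_z(y)+\sum_{l\ge2}\rho_z(y_l)\}}$$
when $\bar p(y)>0$, and $\eta(y)=0$ otherwise. By symmetry,
$$K_zf=G\,\mathbb E[w_1^zf(y_1)]=P_z(\eta f).$$
Since $\eta\le1$ and $w_1^z\le1$, we get $K_z\le P_z$ and $K_z\le G\mu$.

A trial succeeds with $Y\in dy$ with probability $(1-\eta(y))P_z(dy)=R_z\nu_z(dy)$. It evaluates $m+1$ densities at each of $G$ points. This proves Proposition 2.

The first identity in (1) follows by conditioning on the group. The second follows from $\sum_iw_i^z\le1$ and Cauchy–Schwarz, which give $(\sum_iw_i^zD_i)^2\le\sum_iw_i^zD_i^2$.

For (2), let $u=\int(p_z-m\bar p)_+d\lambda$. This is at most the integral in (2), because $m\bar p\ge\max_lp_{z_l}$. Under $\mu$, the variable $\min\{\rho_z,m\}$ has mean $1-u$ and variance at most $m$. Let $U$ be its group average. Then $\sum_iw_i^z\ge\min\{U,1-u\}$, so
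$$R_z\le u+\mathbb E(1-u-U)_+=u+\tfrac12\mathbb E|U-\mathbb EU|\le u+\tfrac12\sqrt{m/G}.\qquad∎$$

## D Complexity Analysis of the Cap-and-Restore Planner

Fix a dictionary, and call $z$ *covered* if $R_z\le\theta$. We first analyze an *ideal run*. It performs no tests, and at an uncovered pair it replaces steps 2–4 by the exact value $Q_h^\star(z)$.

Write $\mathbb E'$ and $\|\cdot\|'_q$ for the expectation and norm over a new call, with the tables fixed. A call at stage $h$ uses only the tables of stages at most $h$. Define
$$f_{h,k}(x)=\mathbb E'\,\mathrm{Val}(h,k,x),\qquad d_{h,j}=f_{h,j}-f_{h,j-1},\qquad F_h=f_{h,J}=\sum_{j=1}^Jd_{h,j}.$$
The target of a call at stage $h\ge1$ is
$$W_h(z)=\begin{cases}r(z)+\gamma P_zF_{h-1},&z\text{ covered},\\ Q_h^\star(z),&\text{otherwise}.\end{cases}$$
Set $W_0=0$. Note that $0\le W_h\le h$.

Next we describe where the tables are inaccurate. Let
$$v_{h,j}(z)=\int\mathbb E'[\mathrm{Diff}(h-1,j,y)^2]\,K_z(dy).$$
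Let $B_h$ be the set of states $x$ such that, for some $z=(x,a)$ and some $j,k\in\{1,\dots,J\}$, the median in step 2 violates
$$|M_j-K_zd_{h-1,j}|\le2\sqrt{v_{h,j}(z)/N_{k-j}}.\tag{3}$$
To track the influence of these sets, put $Z_0=0$ and
$$\zeta_h(x)=\max_{a:\,(x,a)\text{ covered}}\|Z_{h-1}\|_{L^q(\nu_{(x,a)})},\qquad Z_h(x)=2^J\,\mathbf 1\{x\in B_h\}+\tfrac14\zeta_h(x).$$

**Lemma 2 (Inaccurate states have little influence).** With probability at least $7/8$ over the tables,
$$Z_H(x_0)\le1,\qquad K_zZ_h\le\tfrac12,\qquad K_zZ_h^2\le\tfrac14\qquad\text{for all }z\text{ and all }h<H.\tag{4}$$

*Proof.* Fix $x$ and condition on the tables of stages below $h$. The groups at stage $h$, with their stored values, are then independent. By (1) and Chebyshev's inequality, each row average satisfies the bound in (3) with probability at least $3/4$. By (F3), a union bound and the choice of $L$,
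$$\Pr(x\in B_h)\le AJ^2e^{-L/8}\le(2^{J+5}GH)^{-q}.$$

Let $\tau_h=\sup_x(\mathbb EZ_h(x)^q)^{1/q}$, with the expectation over the tables. The measures $\nu_z$ do not depend on the tables. Fubini's theorem and (F2) therefore give
$$\tau_h\le\frac1{32GH}+\frac12\tau_{h-1},\qquad\text{so}\qquad\tau_h\le\frac1{16GH}.$$

Since $\mathbb E\|Z_h\|_{L^2(\mu)}\le\tau_h$, Markov's inequality gives $\|Z_h\|_{L^2(\mu)}\le1/(2G)$ except with probability $1/(8H)$. The same failure bound applies to $Z_H(x_0)\le1$. Take a union bound over $1\le h<H$ and this last event, and use $K_z\le G\mu$. ∎

**Lemma 3 (Error recursion).** If the tables satisfy (4), then for all $x$, $0\le h\le H$ and $0\le k\le J$,
$$\Big\|\max_a\big|\mathrm{Eval}(h,k,x)_a-W_h(x,a)\big|\Big\|_q'\le e_k\big(1+Z_h(x)\big).\tag{5}$$
For $h\ge1$, moreover,
$$\max_a|W_h(x,a)-Q_h^\star(x,a)|\le e_J\big(2h-1+Z_h(x)\big).\tag{6}$$

*Proof.* We prove (5) by induction on $h$. Its left side is zero for $h=0$ and is always at most $H=e_0=2^Je_J$. This settles the cases $k=0$ and $x\in B_h$.

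Now let $h,k\ge1$ and $x\notin B_h$. Write $Z=Z_{h-1}$ and $\zeta=\zeta_h(x)$. By induction, $\mathrm{Val}(h-1,j,y)$ is within $e_j(1+Z(y))$ of $\max_aW_{h-1}(y,a)$ in $\|\cdot\|_q'$. Hence
$$\|\mathrm{Diff}(h-1,j,y)\|'_q\le3e_j(1+Z(y)),\qquad|F_{h-1}-f_{h-1,l}|\le2e_l(1+Z).\tag{7}$$
Uncovered actions have no error. For a covered pair $z$, put $l=\max\{k-s,0\}$ and decompose
$$P_zF_{h-1}=\sum_{j\le J}K_zd_{h-1,j}+\sum_{j\le l}R_z\nu_zd_{h-1,j}+R_z\nu_z(F_{h-1}-f_{h-1,l}).$$

*Step 1: the retained part.* By (4) and (7),
$$\sqrt{v_{h,j}(z)}\le3e_j\|1+Z\|_{L^2(K_z)}\le\tfrac92e_j.$$
Since $x\notin B_h$, inequality (3) yields
$$\sum_{j\le J}|M_j-K_zd_{h-1,j}|\le\sum_{j\le J}\frac{9e_j}{12J\,2^{k-j}}=\frac34e_k.$$

*Step 2: the omitted levels.* We have $e_l\le2^se_k$. By (7), the last term of the decomposition has absolute value at most
$$2\theta\,2^se_k(1+\zeta)=\tfrac18e_k(1+\zeta).$$

*Step 3: the restored part.* In a restoring draw, given any pattern of outcomes with $T\ge1$, the state $Y$ has law $\nu_z$. The draw therefore has mean $R_z\nu_zd_{h-1,j}$. By (F1),
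$$\|T/b\|_q\le R_z+\sqrt{q/b}\le2\theta.$$
So the draw has norm at most $6\theta e_j(1+\zeta)$. After centering, its norm is at most
$$12\theta e_j(1+\zeta)=\tfrac34\,2^ie_k(1+\zeta),\qquad i=k-s-j.$$
Let $\xi_a=\sum_j(X_j-\mathbb E'X_j)$. By (F1) and (F4),
$$(\|\xi_a\|_q')^2\le\frac{9q}{16}e_k^2(1+\zeta)^2\sum_{i\ge0}\frac{4^i}{n_i}\le\frac{e_k^2(1+\zeta)^2}{256}.$$
Then (F2) gives $\|\max_a|\xi_a|\|'_q\le\frac18e_k(1+\zeta)$.

Multiplying by $\gamma$ and clipping do not increase the error. The three bounds sum to $e_k(1+\zeta/4)=e_k(1+Z_h(x))$, which proves (5).

*Step 4: accumulation over stages.* Suppose that
$$|F_{h-1}-V^\star_{h-1}|\le2e_J(h-1+Z_{h-1}),$$
as holds for $h=1$. For covered $z=(x,a)$, use $P_z=K_z+R_z\nu_z$, (4) and $2\theta\le1/4$ to get
$$|W_h(z)-Q_h^\star(z)|\le2e_J\big(h-1+\tfrac12+\theta\zeta_h(x)\big)\le e_J\big(2h-1+Z_h(x)\big).$$
For uncovered $z$ the left side is zero, so (6) holds. Adding (5) with $k=J$ gives $|F_h-V_h^\star|\le2e_J(h+Z_h)$, which continues the induction. ∎

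**Lemma 4 (Accuracy of one run).** An ideal run is $\varepsilon$-accurate with probability at least $3/4$.

*Proof.* Under (4), the right side of (5) at $(H,J,x_0)$ is at most $2e_J$. By Markov's inequality, the output is within $6e_J$ of $W_H(x_0,\cdot)$ except with probability $3^{-q}\le1/9$. By (6), its total error is then at most $(2H+6)e_J\le8H^22^{-J}\le\varepsilon$. Finally, $1/8+1/9<1/4$. ∎

**Lemma 5 (Cost of one run).** If each test costs at most $c_{\rm test}$, a run costs
$$O\big(HJ^3LG\,w\,2^{(2+\kappa)J}\big),\qquad\text{where }w=O\big(A(LJ^2G+qbmG/\kappa+c_{\rm test})\big).$$

*Proof.* Excluding recursion, a call at level $k$ reads $O(LJ^24^k)$ groups per action. It also makes $O((q/\kappa)2^{(2+\kappa/2)k})$ restoring draws per action, each of cost $O(bmG)$. This work is at most $w2^{(2+\kappa)k}$.

We show by induction on $k$ that the full cost is at most $2w2^{(2+\kappa)k}$, at every stage. A restoring draw with index $i=k-s-j$ makes at most two calls, each of level at most $k-s-i$. By (F4), the recursive work is at most
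$$A\sum_{i\ge0}\frac{1152q}{\kappa}2^{(2+\kappa/2)i}\cdot4w\,2^{(2+\kappa)(k-s-i)}\le\frac{18432Aq}{\kappa^24^s}\,w2^{(2+\kappa)k}\le w2^{(2+\kappa)k}.$$
The last step uses $136^2>18432$.

Table $(h,j)$ has $144LGJ^24^{J-j}$ points, each of cost $O(w2^{(2+\kappa)j})$. Summing over $h$ and $j$ proves the lemma. ∎

**Proof of Theorem 1.** Condition on everything before the $t$-th test. By Hoeffding's inequality, its frequency differs from $R_z$ by at least $\theta/4$ with probability at most $\delta/(4t^2)$. So with probability at least $1-\delta/2$, all tests have error below $\theta/4$. Call this event $\Omega$.

On $\Omega$, every pair that passes is covered, and every appended pair has $R_z>\theta/2$. Since $\frac12\sqrt{m/G}=\theta/4$, inequality (2) shows that the dictionary is a sequence as in Definition 1 with $u=\theta/4$. Its size never exceeds $m_\star$.

When the dictionary reaches size $m$, couple the next $S$ runs with $S$ independent ideal runs that use the same randomness outside the tests. By Lemma 4 and (F3), the median of the ideal runs fails to be $\varepsilon$-accurate with probability at most $\delta/(4m^2)$. These probabilities sum to less than $\delta/2$.

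On $\Omega$, the real runs for the final dictionary meet only covered pairs, so they coincide with the ideal runs. This proves accuracy.

For the cost, work on $\Omega$ and first apply Lemma 5 with $c_{\rm test}=1$. This bounds the total number of tests by a polynomial in $m_\star$, $A$, $H$, $1/\kappa$, $1/\varepsilon$ and $1/\delta$. Each test thus costs $O(mG\theta^{-2})$ times a logarithm of these parameters.

Now apply Lemma 5 with this test cost. Up to the polynomial factor in the theorem, $G$ is at most $m_\star$, $w$ is at most $m_\star^2$, and there are at most $m_\star$ runs. Since $2^J\le16H^2/\varepsilon$, the bound follows. ∎

## E Lower Bounds

All state spaces here are finite, with counting measure. We stop the planner after $n$ queries, which preserves its success guarantee.

**Proof of Theorem 2.** Let $\omega=\min\{1,2/\sqrt A\}$. Take a complete $A$-ary tree of depth $D$ with root $x_0$, and an absorbing sink $\bot$. Attach a separate block of $N$ states to each leaf.

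- At an internal node, action $a$ leads to child $a$ with probability $\omega$.
- At a leaf, every action leads with probability $\omega$ to a uniform state of its block.
- All remaining probability goes to $\bot$, as do all transitions from blocks.

Each block state carries a reward bit, and all other rewards are zero. Thus $V_H^\star(x_0)$ equals $\omega^{D+1}$ times the largest block average.

There are at most $3A^D$ destinations, counting each non-root node and each block once. Let $\mu_\star$ put mass $1/2$ on $\bot$ and divide the rest equally among the destinations, uniformly within blocks. Then
$$\mathrm{KL}(P_z\|\mu_\star)\le\log2+\omega\log(3A^D)\le\log6+C-2\le C.$$

Put $\Delta=8\varepsilon\omega^{-(D+1)}$, which is at most $1/4$ because $\omega\ge A^{-1/2}$. Under $\mathbb P_0$, all bits are independent and fair. Under $\mathbb P_\ell$, the bits of block $\ell$ instead have mean $1/2+\Delta$. Choose $N$ so large that, under each law, all block averages are within $\Delta/4$ of their means with probability at least $0.99$.

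On these events, the values under $\mathbb P_0$ and $\mathbb P_\ell$ lie in ranges separated by $\omega^{D+1}\Delta/2=4\varepsilon$. Thresholding $\max_a\widehat Q(a)$ therefore distinguishes the two laws with each error at most $0.11$. By Pinsker's inequality, the KL divergence between the transcripts is at least $2(0.78)^2>1$.

Only reward queries carry information. Let $T_\ell$ be the number of distinct bits queried in block $\ell$. The chain rule bounds the divergence by
$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0T_\ell\le3\Delta^2\,\mathbb E_0T_\ell.$$
Summing over $\ell$ and using $A\omega^2\ge2$ gives
$$n\ge\frac{A^D}{3\Delta^2}=\frac{(A\omega^2)^D\omega^2}{192\varepsilon^2}\ge\frac{2^D}{96A\varepsilon^2}.\qquad∎$$

**Proof of Theorem 3.** *Part 1.* Let $N=\lfloor e^{(C-1)/(3\varepsilon)}\rfloor$. The states are $x_0$, $\bot$ and $1,\dots,N$. Draw $y^\star\in\{1,\dots,N\}$ and $\beta\in\{0,1\}$ uniformly.

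Every action at $x_0$ leads to $y^\star$ with probability $3\varepsilon$. All other transitions go to $\bot$. The reward is $\beta$ at $y^\star$ and zero elsewhere, so the value is $3\varepsilon\beta$. With $\mu_\star=\frac12\delta_\bot+\frac12\mathrm{Unif}\{1,\dots,N\}$, every divergence is at most $\log2+3\varepsilon\log N\le C$.

Each density or reward query tests at most one candidate for $y^\star$. Until the right candidate is tested, the answers are fixed. For $n\le N$, the success probability is thus at most $\frac12+\frac n{2N}$, which forces $n\ge0.8N$.

*Part 2.* The states are $x_0$, $\bot$ and $N^2$ labels. Choose disjoint uniformly random sets $S_h^+,S_h^-$ of $N$ labels each, for $1\le h<H$. Put $S_0^+=\{x_0\}$ and $S_0^-=\emptyset$. Draw actions $a_1^\star,\dots,a_{H-1}^\star$ and a bit $\beta$ uniformly.

From $S_{h-1}^+$, action $a_h^\star$ leads uniformly into $S_h^+$. Every other pair in layer $h-1$ leads uniformly into $S_h^-$. All remaining states lead to $\bot$. The reward is $\beta$ on $S_{H-1}^+$ and zero elsewhere, so $V_H^\star(x_0)=\beta$. There are fewer than $2H$ distinct transition laws, so their uniform mixture shows that the capacity is at most $\log(2H)$.

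Fix $n$ and let $N\to\infty$. With probability $1-o(1)$, the simulator never repeats a label, and the planner never names a label in one of the sets before receiving it. Up to $o(1)$ in total variation, the returned labels are new uniform labels that carry no information.

The planner then learns nothing about $(a^\star,\beta)$ until it queries the reward at a state reached from $x_0$ by the whole sequence $a^\star$. Each query tests at most one sequence. Its success probability is at most $\frac12+n2^{-H}+o(1)$, so $n\ge2^{H-2}$. ∎

## F From the Appendix Bounds to the Main-Text Rates

**Proof of Corollary 1.** We have $1/\theta=O(\sqrt{A\log A}/\kappa)$. Lemma 1(1) gives
$$m_\star\le(8/\theta)e^{8C/\theta}=e^{O(\Lambda/\kappa)}.$$
Since $C\ge1$, this exponential also absorbs the factors polynomial in $A$, $1/\kappa$ and $\log m_\star$. Theorem 1 gives the first bound. For the second, use $(H^2/\varepsilon)^\kappa\le2^{\kappa J}$ and choose $\kappa=\min\{1,\sqrt{\Lambda/J}\}$. ∎

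**Proof of Corollary 2.** Take $\kappa=1/J$, so that $(H^2/\varepsilon)^\kappa\le2$ and $1/\theta=O(J\sqrt{A\log A})$. Parts 2 and 3 of Lemma 1 give $m_\star\le M(8/\theta)^{\alpha/(\alpha-1)}$ and $m_\star\le4d/\theta$, respectively. Substituting these into Theorem 1 gives both bounds. ∎
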